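# Efficient variable selection with standardized covariates: a threshold at two thirds, assuming negative-spike hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples polynomial-time estimators need for variable selection in the Gaussian linear model. The covariates have variance at most one, their conditional covariances have eigenvalues at least a fixed $\omega$, and the sparsity $s$ grows. The answer is governed by $g=(3\omega-2)/(2-\omega)$. For $\omega>2/3$, we give a polynomial-time estimator that needs $O((\sigma^2/(g^2\beta_{\min}^2)+s/g)\log d)$ samples. Our lower bounds assume that sparse PCA with a negative spike of known signs is hard. They hold in dimension $d=\lceil s^\alpha\rceil$ with $\alpha>8$, for noise ratios $\sigma/\beta_{\min}$ within polynomial factors of one. They show that this sample size is necessary for $\omega>2/3$, and that no polynomial sample size suffices for $\omega<2/3$, even when the covariance is given. When either of the two terms dominates, the leading constants of our bounds agree as $\alpha\to\infty$. Best subset selection, by contrast, undergoes no transition at $2/3$.

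## 1 Introduction

Variable selection asks which covariates enter a regression, and its difficulty depends on how strongly the covariates depend on one another. We work with the linear model
$$Y=X^\top\beta+\xi,\qquad X\sim\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,\sigma^2),\qquad X\perp\!\!\!\perp\xi. \tag{1}$$
The vector $\beta\in\mathbb R^d$ has $s$ nonzero entries, each of magnitude at least $b:=\beta_{\min}$.

Gao and Aragam (2025) measure dependence by one number $\omega$: a lower bound on the eigenvalues of the covariance of any $s$ covariates given any $s$ others. Best subset selection (BSS) succeeds with a sample size of order
$$\frac{\sigma^2\log d}{\omega b^2}\vee\log\binom{d-s}{s} \tag{2}$$
(Wainwright, 2009), and they show that this dependence on $\omega$ is optimal. They then ask whether an efficient estimator can do as well. Their negative evidence concerns a fixed design and a different quantity, the restricted eigenvalue $\gamma$. They suggest that an inflation by $\gamma^{-2}$ may describe the best efficient performance.

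This leaves the efficient sample complexity of the model itself undetermined. For which $\omega$ can (2) be attained in polynomial time, and what replaces it otherwise? We study these questions for covariates of variance at most one. Some normalization is needed, because rescaling $X$ changes $\omega$ arbitrarily.

### 1.1 Contributions

Throughout, $\omega\in(0,1)$ is fixed and the variances are at most one. Put
$$g=\frac{3\omega-2}{2-\omega},\qquad N=\frac{\sigma^2}{g^2b^2}+\frac sg .$$

- **Curvature.** As $s\to\infty$ and $d/s\to\infty$, the smallest restricted eigenvalue in the class, on the cone $\|h_{S^c}\|_1\le\|h_S\|_1$, tends to $g\vee0$. This is unconditional (Section 3).
- **Upper bound.** For $\omega>2/3$ and $s\to\infty$, a polynomial-time estimator succeeds with $O(N\log d)$ samples. This is also unconditional, and it extends to unknown sparsity (Section 4).
- **Lower bound.** Assume Conjecture 1 on negatively spiked sparse PCA. Let $d=\lceil s^\alpha\rceil$ with $\alpha>8$, and let $s^{-C}\le\sigma/b\le s^C$. For $\omega>2/3$, every polynomial-time estimator needs $(2-O(\alpha^{-1/2}))N\log d$ samples. The upper bound matches the constant $2$ when one term of $N$ dominates, and is within a factor $4/3$ of it in general. For $\omega<2/3$, no polynomial sample size suffices (Section 5).
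- **Higher-order conditions.** If the eigenvalue condition holds for sets of size $ts$, with $t\ge1$ fixed, the same statements hold with an explicit $g(\omega,t)$. The threshold becomes
$$1-\omega_*(t)=\begin{cases}t/(4-t),&1\le t\le4/3,\\ \sqrt{1-1/t},&t\ge4/3.\end{cases} \tag{3}$$

### 1.2 Related work

The fixed-design lower bound of Gao and Aragam (2025) is derived from Zhang, Wainwright and Jordan (2014). It does not involve $\omega$, and its comparison with BSS requires two signal strengths to be of the same order, which is left unverified. For Gaussian designs, Gupte, Vafa and Vaikuntanathan (2024) obtain hardness from lattice problems. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) are closest to our lower bound. They introduced negatively spiked sparse PCA as a source of hardness for regression, and deduced that prediction needs about $s^2$ samples. Their instances do not locate a threshold in $\omega$ or give sharp constants. Lin, Mirrokni and Woodruff (2026) prove a condition-number barrier for a different task, least squares with relaxed sparsity.

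Passing from sparse eigenvalues to restricted eigenvalues by random sparsification goes back to Maurey's method; see Oliveira (2016) and Lecué and Mendelson (2017). We use a two-level sparsification that is exact for conditional eigenvalues. The right side of (3) coincides with the sharp restricted isometry bound for $\ell_1$ minimization (Cai and Zhang, 2013, 2014; Zhang and Li, 2018). Those theorems do not cover our class, which contains equicorrelated designs with diverging sparse eigenvalues.

Our estimator is the local linear approximation (Zou and Li, 2008) of the minimax concave penalty (Zhang, 2010), with an $\ell_1$ side constraint as in Loh and Wainwright (2015). Zhang (2013) showed that such multi-stage schemes select variables at the rate $\sqrt{\log d/n}$ under sparse eigenvalue conditions. Chen et al. (2026) give fast algorithms for isotropic designs. We need an analysis that loses no constant factor in the curvature.

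### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1$ for the all-ones vector. The conditional covariance of $X_S$ given $X_T$ is $\Sigma_{S|T}$. The symbols $X,Y,\xi$ also denote the stacked data from $n$ samples, and $\Pi_T^\perp$ projects off the columns $X_T$. A standard Gaussian array has independent $\mathcal N(0,1)$ entries.

## 2 Preliminaries

Let $s\le\bar s\le d/2$. Let $\Omega(\omega)$ be the set of positive definite $\Sigma$ with $\max_j\Sigma_{jj}\le1$ and
$$\lambda_{\min}(\Sigma_{S\setminus T|T})\ge\omega\quad\text{whenever }|S|,|T|\le\bar s\text{ and }S\not\subseteq T.$$
By the variational formula for a Schur complement, the eigenvalue condition is equivalent to
$$\theta^\top\Sigma\theta\ge\omega\|\theta_P\|^2\quad\text{whenever }\operatorname{supp}\theta\subseteq P\cup T,\ \ P\cap T=\emptyset,\ \ |P|,|T|\le\bar s. \tag{4}$$

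The class $\mathcal M$ consists of the models (1) with $\Sigma\in\Omega(\omega)$, $\|\beta\|_0=s$, and all nonzero $|\beta_j|\ge b$. We write $S_*=\operatorname{supp}\beta$. For $\bar s=s$, this is the known-sparsity class of Gao and Aragam, restricted to variances at most one. Their lower bound constructions satisfy this restriction.

Estimators are given $s,\bar s,\omega,b,\sigma$. An estimator is *polynomial-time* if it runs in time $\operatorname{poly}(n,d)$. We allow real arithmetic, Gaussian sampling and the solution of convex quadratic programs, and we do not track rounding.

**Definition 1.** For $K>1$, let
$$f(K)=\min_{0<a\le1}\Big\{\frac1a+\frac1{K-a}\Big\}=\begin{cases}4/K,&K\le2,\\K/(K-1),&K\ge2.\end{cases}$$
The *curvature* of the class is
$$g=g(\omega,t)=1-(1-\omega)\,f\big(t(2-\omega)\big).$$

Differentiation shows that $g$ is strictly increasing in $\omega$, and its zero is the value $\omega_*(t)$ in (3). Since $1\le f\le4$, we have $g\le\omega$. At $t=1$ we recover $g=(3\omega-2)/(2-\omega)$.

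For $g>0$, set
$$a_1=\frac{\sigma^2}{g^2b^2},\qquad a_2=\frac sg,\qquad N=a_1+a_2,\qquad N_+=\tfrac14\big(\sqrt{a_1}+\sqrt{a_1+4a_2}\big)^2 .$$
With $A=\sqrt{a_1/N_+}\in(0,1)$, we have $a_2/N_+=1-A$, so $N/N_+=1-A+A^2$. Hence $N\le N_+\le\frac43N$, and $N_+/N\to1$ if $a_1/a_2$ tends to $0$ or $\infty$.

## 3 Curvature under dependence

Condition (4) concerns only sparse vectors. We first determine what it implies on the cone
$$\mathcal C=\{h:\ \|h_{S^c}\|_1\le(1+\bar s^{-1/3})\|h_S\|_1\text{ for some }|S|=s\}.$$

**Theorem 3.1.** *Let $t\ge1$, $1\le s\le\bar s/t$ and $\bar s\ge64$. For every $\Sigma\in\Omega(\omega)$ and $h\in\mathcal C$,*
$$h^\top\Sigma h\ge\big(g(\omega,t)-44\,\bar s^{-1/3}\big)\|h\|^2 .$$

The proof is in Appendix A. It writes $h$ as the mean of a random vector supported on $P\cup T$, with different heights on the two sets, and applies (4) to that vector.

The extremal design is an equicorrelated design with one negative spike on the true support. For $|S|=s$ and $g_0\in(0,1]$, put
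$$v=\mathbf 1_S/\sqrt s,\qquad \Sigma_0=I_d-(1-g_0)vv^\top .$$
For small $\eta>0$, put $\omega'=\omega/(1-\eta)^2<1$ and
$$g_\eta=1-(1-\eta)\big(1-g(\omega',t)\big).$$
Then $g\le g_\eta<1$, and $g_\eta\to g$ as $\eta\to0$.

**Lemma 3.2.** *Let $s\le\bar s\le ts$, $s\ge3/\eta^2$ and $g_0\ge g_\eta$. For all $\theta,P,T$ as in (4),*
$$(1-\eta)^2\,\theta^\top\Sigma_0\theta+\tfrac\eta3\langle\mathbf 1,\theta\rangle^2\ge\omega\|\theta_P\|^2 .$$

The proof is in Appendix B. The lemma gives $\Sigma=(1-\eta)\Sigma_0+\eta\mathbf 1\mathbf 1^\top\in\Omega(\omega)$. The vector $h=\mathbf 1_S-\frac s{d-s}\mathbf 1_{S^c}$ satisfies $\|h_{S^c}\|_1=\|h_S\|_1$ and
$$\frac{h^\top\Sigma h}{\|h\|^2}\le g_0+\frac s{d-s}.$$
Taking $g_0$ close to $g\vee0$ shows that Theorem 3.1 is sharp when $\bar s=ts\to\infty$ and $d/s\to\infty$.

## 4 Polynomial-time upper bound

Assume $g>0$, and define
$$u=(\log d)^{1/4},\qquad\kappa=\sqrt n-\sqrt{s+1}-2u,\qquad\Lambda=\sqrt{2\log(2d)}+2u,$$
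$$\lambda=\sigma(\sqrt n+u)\Lambda,\qquad b_1=b-\frac{\sigma(\sqrt{2\log(2s)}+u)}{\kappa\sqrt\omega},\qquad\zeta=\frac{b_1}{12\,\bar s^{1/3}} .$$
The estimator $\widehat S$ has three steps.

1. Compute $R_0=\min\{\|\theta\|_1:\|Y-X\theta\|\le\sigma(\sqrt n+u)\}$. If the program is infeasible, return an arbitrary set.
2. For each $R=R_0+i\zeta$ with integer $0\le i\le1+8b_1\sqrt{ns}/\zeta$, start from $\theta^0=0$ and iterate $\bar s$ times:
$$\theta^{k+1}\in\arg\min_{\|\theta\|_1\le R}\ \tfrac12\|Y-X\theta\|^2+\lambda\sum_j\big(1-|\theta_j^k|/b_1\big)_+|\theta_j| .$$
Record the indices of the $s$ largest entries, in magnitude, of the last iterate.
3. Among the recorded sets $T$, return one that minimizes $\|\Pi_T^\perp Y\|^2$.

**Theorem 4.1.** *Fix $\omega\in(0,1)$ and $t\ge1$ with $g>0$, and fix $\varepsilon>0$. Let $\bar s\to\infty$ with $1\le s\le\bar s/t$. If*
$$n\ge(1+\varepsilon)\,N_+\big(\sqrt{2\log d}+\sqrt{2\log s}\big)^2,$$
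*then $\sup_{\mathcal M}\mathbb P(\widehat S\ne S_*)\to0$.*

The proof is in Appendix C. The search over $R$ matters near the threshold. It confines the error to $\mathcal C$, whereas the usual analysis of the penalized Lasso requires a wider cone.

**Corollary 4.2 (unknown sparsity).** *Fix $\omega>2/3$, put $g=g(\omega,1)$, and let $\bar s\to\infty$. There is a universal constant $C$ with the following property. If $n\ge C(\sigma^2/(g^2b^2)+\bar s/g)\log d$, then a polynomial-time estimator that is not given $s$ has error probability tending to zero, uniformly over $\mathcal M$ and over $s\le\bar s$.*

*Proof.* Run the estimator for every sparsity $1,\dots,\bar s$. With probability tending to one, its outputs together with $\emptyset$ include $S_*$. Choose among them by minimizing
$$\frac{\|\Pi_T^\perp Y\|^2}{n-|T|}+\frac{|T|\,\omega b^2}4 .$$
By Theorem 4.1 of Gao and Aragam (2025), $S_*$ minimizes this criterion over all $|T|\le\bar s$ with probability $1-1/d$, once $n\gtrsim\sigma^2\log d/(\omega b^2)+\bar s\log d$. ∎

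## 5 Polynomial-time lower bound

We use the following assumption. Algorithms in it may be randomized and may receive advice depending on $s$.

**Conjecture 1 (negative spike).** *There is $c_0\in(0,1)$ such that the following holds for every $C\ge1$. Let $d_0=s^3$, let $U$ be a uniformly random $s$-subset of $[d_0]$, and let $v=\mathbf 1_U/\sqrt s$. Consider $\lceil s^{1+c_0}\rceil$ samples drawn either from*
$$\mathcal N(0,I_{d_0})\qquad\text{or from}\qquad\mathcal N\big(0,I_{d_0}-(1-s^{-C})vv^\top\big).$$
*No polynomial-time test distinguishes the two cases with error tending to zero along an infinite sequence of $s$.*

Kelner et al. (2024) and Buhai et al. (2024) assume hardness up to nearly $s^2$ samples, for a spike with random signs. We need it only up to $s^{1+c_0}$ samples, but with known signs, as in the model of Brennan and Bresler (2020). We do not know a reduction from the signed version to ours. Lemma F.3 verifies Conjecture 1 in the low-degree model for every $c_0<1$.

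**Theorem 5.1.** *Assume Conjecture 1. Fix $\omega\in(0,1)$, $t\ge1$, $\alpha>8$ and $C\ge1$. Let $s\to\infty$ with*
$$s\le\bar s\le ts,\qquad d=\lceil s^\alpha\rceil,\qquad s^{-C}\le\sigma/b\le s^C .$$
*Suppose that one of the following holds:*

*(a) $\omega>\omega_*(t)$ and $n\le N\big(\sqrt{2\log d}-4\sqrt{\log s}\big)^2$;*

*(b) $\omega<\omega_*(t)$ and $n\le s^C$.*

*Then every polynomial-time estimator $\widehat S$, even one that is given $\Sigma$, satisfies $\sup_{\mathcal M}\mathbb P(\widehat S\ne S_*)\to1$.*

Take $\bar s=ts$ and $\omega>\omega_*(t)$ under these assumptions. Up to factors $1+o(1)$, Theorems 4.1 and 5.1 place the polynomial-time sample complexity between
$$2\big(1-\sqrt{8/\alpha}\big)^2N\log d\qquad\text{and}\qquad2\big(1+\sqrt{1/\alpha}\big)^2N_+\log d .$$
For example, let $t=1$ and $\sigma^2/b^2\gg s$. The sample complexity is then
$$\big(2+O(\alpha^{-1/2})\big)\Big(\frac{2-\omega}{3\omega-2}\Big)^2\,\frac{\sigma^2\log d}{b^2}.$$
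It diverges quadratically as $\omega\downarrow2/3$, while the requirement (2) for BSS stays of order $\sigma^2\log d/b^2$.

The proof has two parts. The first attaches a response to the spiked data without knowing the spike. Given $r\le m$ and $b_0,\tau>0$, let $\mathcal R$ be the following law. The set $S$ is a uniformly random $s$-subset of $[d]$. The matrix $Z\in\mathbb R^{m\times d}$ has independent rows $\mathcal N(0,\Sigma_0)$. Writing $Z_{[r]}$ for its first $r$ rows,
$$\widetilde Y=b_0Z_{[r]}\mathbf 1_S+\tau\widetilde\xi,\qquad\widetilde\xi\sim\mathcal N(0,I_r).$$
Put
$$V=g_0sb_0^2+\tau^2,\qquad g_1=g_0\tau^2/V,\qquad\mu_0^2=rg_0^2b_0^2/V.$$

**Lemma 5.2.** *Assume Conjecture 1, and let $d=\lceil s^\alpha\rceil$ with $\alpha>8$ fixed. Suppose that $s\le r\le m\le\lceil s^{1+c_0/2}\rceil$, that $1/g_1\le\operatorname{poly}(s)$, and that*
$$\mu_0\le\sqrt{2\log d}-3.5\sqrt{\log s}.$$
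*Then under $\mathcal R$, every polynomial-time algorithm given $(Z,\widetilde Y)$ outputs $S$ with probability tending to zero.*

The second part uses the *sample* covariance of $Z$, plus an equicorrelated term, as the *population* covariance of a new regression problem. From $m$ rows we can then generate any polynomial number of samples. The two parts are proved in Appendices D and E.

**Remark 5.1.** For $T\ne S_*$ of size $s$, consider the pairwise signal
$$\frac{\beta_{S_*\setminus T}^\top\Sigma_{S_*\setminus T|T}\,\beta_{S_*\setminus T}}{\sigma^2|S_*\setminus T|}.$$
In our hard instances, every such signal lies in $[\omega b^2/\sigma^2,\,2b^2/\sigma^2]$ (Appendix E). So the population version of the comparability condition $\Delta_l\asymp\Delta_u$ of Gao and Aragam holds, and their inverse-square law holds with $g$ in place of $\gamma$.

**Remark 5.2.** The exponent two cannot be imported from Theorem 1 of Zhang, Wainwright and Jordan (2014), whose stated range includes $d=4s$ and exponentially small $\gamma$. At $d=4s$ their cones cover $\mathbb R^d$, so $\gamma=\lambda_{\min}(X^\top X/n)$. Least squares truncated to its $s$ largest entries then has risk at most $16\sigma^2s/(n\gamma)$ under their normalization. A lower bound proportional to $\gamma^{-2}$ therefore cannot hold on that whole range. We do not use their theorem.

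**Remark 5.3.** Multiplying $X$ by a constant $c$ changes $(\omega,b)$ to $(c^2\omega,b/c)$. Hence, if the variance bound is dropped from the class, the conclusion of Theorem 5.1(b) holds for every fixed $\omega>0$.

## 6 Conclusion

For standardized covariates, growing sparsity and $\omega>2/3$, polynomial-time estimators need only $O_\omega((\sigma^2/b^2+s)\log d)$ samples. Under Conjecture 1, and in the regime of Theorem 5.1, the value $2/3$ cannot be lowered, and the cost of approaching it is described by the single number $g$.

Several points remain open. Our constants differ by up to $4/3$ when $\sigma^2/b^2\asymp s$, and they agree only as $\log d/\log s\to\infty$. We have not determined the sample complexity at $\omega=\omega_*(t)$. It would also be valuable to derive Theorem 5.1(a) from a more standard assumption, such as the hardness of planted clique.

## Appendix A. Proof of Theorem 3.1

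Write $\delta=1-\omega$, $K=t(1+\delta)$, $f=f(K)$ and $\epsilon=\bar s^{-1/3}\le1/4$. Let $h\in\mathcal C$ be nonzero. We may take $S$ to index the $s$ largest entries of $h$.

**Step 1: a sampling inequality.** Let $p_j,q_j\ge0$ satisfy
$$p_j+q_j\le1,\qquad\sum_jp_j\le(1-\epsilon)\bar s,\qquad\sum_jq_j\le(1-\epsilon)\bar s.$$
Put $\pi_j=p_j+\delta q_j$, and suppose $\pi_j>0$ whenever $h_j\neq0$. Terms with $h_j=0$ are read as zero below.

Independently for each $j$, place $j$ in $P$ with probability $p_j$, in $T$ with probability $q_j$, and otherwise in neither. Set $\theta_j=h_j/\pi_j$ on $P$, $\theta_j=\delta h_j/\pi_j$ on $T$, and $\theta_j=0$ elsewhere. Then $\mathbb E\theta=h$, and
$$\mathbb E\|\theta\|^2-\omega\,\mathbb E\|\theta_P\|^2=\delta\sum_j\frac{h_j^2}{\pi_j},\qquad\mathbb E\|\theta_P\|^2\le\sum_j\frac{h_j^2}{\pi_j}.$$

Conditionally on $j\in P$, Chebyshev's inequality bounds the probability that $|P|>\bar s$ or $|T|>\bar s$ by $2\bar s/(\epsilon\bar s)^2=2\epsilon$. Hence (4) and $\Sigma\succeq0$ give
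$$\mathbb E\,\theta^\top\Sigma\theta\ge\omega(1-2\epsilon)\,\mathbb E\|\theta_P\|^2 .$$
On the other hand, independence and $\Sigma_{jj}\le1$ give
$$\mathbb E\,\theta^\top\Sigma\theta\le h^\top\Sigma h+\mathbb E\|\theta\|^2-\|h\|^2 .$$
Combining these bounds,
$$h^\top\Sigma h\ge\|h\|^2-(\delta+2\epsilon)\sum_j\frac{h_j^2}{\pi_j}. \tag{5}$$

**Step 2: choosing the probabilities.** Let $a=\min(1,K/2)$, which lies in $[\delta,1]$ and attains the minimum in Definition 1. Put $L=K-a$ and $M=K/a$, so that
$$f=\frac1a+\frac1L=\frac ML\ge1 .$$

For $j\in S$, take $p_j^0=p_*:=(a-\delta)/\omega$ and $q_j^0=q_*:=(1-a)/\omega$. Then $p_*+q_*=1$ and $p_*+\delta q_*=a$. Let $\bar p=t-p_*$ and $\bar q=t-q_*$. These are nonnegative, with $\bar p+\bar q=2t-1$ and $\bar p+\delta\bar q=L$.

Let $\bar h=\|h_S\|_1/s$. For $j\notin S$, put $x_j=|h_j|/\bar h\in[0,1]$, so that $\sum_{j\notin S} x_j\le(1+\epsilon)s$. Take
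$$p_j^0=\min(\bar px_j,1),\qquad q_j^0=\min(\bar qx_j,\,1-p_j^0).$$
Both $\sum_jp_j^0$ and $\sum_jq_j^0$ are at most $(1+\epsilon)ts$. With $\pi_j^0=p_j^0+\delta q_j^0$, we claim that
$$\pi_j^0\ge\frac{Lx_j}{1+Mx_j}\qquad(j\notin S). \tag{6}$$

Write $x=x_j$. If $(\bar p+\bar q)x\le1$, then $\pi_j^0=Lx$ and (6) holds. If $\bar px\ge1$, then $\pi_j^0=1$, and (6) holds because $L\le M$. In the remaining case, $\pi_j^0=\delta+\omega\bar px$, and
$$\pi_j^0(1+Mx)-Lx=\delta\big(1-(2t-1-M)x\big)+\omega\bar pMx^2 .$$
It suffices to show that $(2t-1-M)x\le1$.

- If $K\le2$, then $M=2$ and $t\le2$, so $2t-1-M\le1$.
- If $K\ge2$, then $M=K\ge t$ and $\bar p=t-1$, so $(2t-1-M)x\le\bar px<1$.

This proves (6).

**Step 3: conclusion.** By (6) and $s\bar h^2\le\|h_S\|^2$,
$$\sum_j\frac{h_j^2}{\pi_j^0}\le\frac{\|h_S\|^2}a+\frac{(1+\epsilon)s\bar h^2}L+f\|h_{S^c}\|^2\le(1+\epsilon)f\|h\|^2 .$$
The probabilities $p=(1-2\epsilon)p^0$ and $q=(1-2\epsilon)q^0$ meet the requirements of Step 1. For $\epsilon\le1/4$, we have
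$$(\delta+2\epsilon)\frac{1+\epsilon}{1-2\epsilon}\le\delta+11\epsilon .$$
Since $f\le4$, (5) gives $h^\top\Sigma h\ge(1-\delta f-44\epsilon)\|h\|^2$. ∎

## Appendix B. Proof of Lemma 3.2

Put $\delta'=1-\omega'$ and $K'=t(1+\delta')$. Let $c_j=1$ on $P$ and $c_j=\delta'$ on $T$. Then
$$\|\theta\|^2-\omega'\|\theta_P\|^2=\delta'\sum_{j\in P\cup T}\theta_j^2/c_j,\qquad\sum_{j\in P\cup T}c_j\le K's .$$
Let $x=\langle\mathbf 1_S,\theta\rangle$ and $z=\langle\mathbf 1,\theta\rangle$. Define $a\in[0,1]$ by $as=\sum_{j\in S\cap(P\cup T)}c_j$. If $a=0$, then $x=0$ and the lemma is immediate.

Otherwise, apply the Cauchy–Schwarz inequality on $S$ and on $S^c$:
$$\|\theta\|^2-\omega'\|\theta_P\|^2\ge\frac{\delta'}s\Big(\frac{x^2}a+\frac{(z-x)^2}{K'-a}\Big)\ge(1-\eta)\,\delta'f(K')\frac{x^2}s-\frac{z^2}{\eta s}.$$
The second inequality uses $(z-x)^2\ge(1-\eta)x^2-z^2/\eta$ and $K'-a\ge\delta'$.

Now $(1-\eta)\delta'f(K')=1-g_\eta\ge1-g_0$, and $x^2/s=\langle v,\theta\rangle^2$. Therefore
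$$\theta^\top\Sigma_0\theta\ge\omega'\|\theta_P\|^2-\frac{z^2}{\eta s}.$$
Multiply by $(1-\eta)^2$ and use $1/(\eta s)\le\eta/3$. ∎

## Appendix C. Proof of Theorem 4.1

Write $S=S_*$. Let $\beta^o$ be the least squares estimate on $S$, and put $\xi^\perp=\Pi_S^\perp\xi$ and $e=\xi^\perp/\|\xi^\perp\|$. Thus $Y=X\beta^o+\xi^\perp$. Since $n\ge2s\log d$, we have $\kappa=(1-o(1))\sqrt n$. All $o(1)$ terms below are uniform over $\mathcal M$.

**Lemma C.1.** *With probability at least $1-8e^{-u^2/2}$, for all $h\in\mathbb R^d$ and $r\ge0$,*
$$\|Xh-re\|\ge\sqrt{\kappa^2\,h^\top\Sigma h+r^2}-\Lambda\|h_{S^c}\|_1 . \tag{7}$$

*Proof.* Let $\Gamma=\Sigma_{S^c|S}$ and $\widetilde X=X_S\Sigma_{SS}^{-1/2}$. Regressing $X_{S^c}$ on $X_S$ gives $Xh=\widetilde Xx+Gz$. Here $G$ is standard Gaussian and independent of $(X_S,\xi)$, the vector $x$ is linear in $h$, and $z=\Gamma^{1/2}h_{S^c}$. Moreover,
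$$\|x\|^2+\|z\|^2=h^\top\Sigma h,\qquad\|z\|\le\|h_{S^c}\|_1 .$$

By homogeneity, we may restrict $(h,r)$ to the unit sphere. Condition on $(X_S,\xi)$, apply Lemma F.1, and average. The failure probability of (7) is at most twice the failure probability of the same statement with left side
$$\big\|\,\|z\|\chi_1+\widetilde Xx-re\big\|+\chi_2^\top z, \tag{8}$$
where $\chi_1,\chi_2$ are independent standard Gaussian vectors.

Outside an event of probability $4e^{-u^2/2}$,
$$|e^\top\chi_1|\le u,\qquad\|\Gamma^{1/2}\chi_2\|_\infty\le\Lambda-u,\qquad\sigma_{\min}([\widetilde X,\chi_1])\ge\kappa+u .$$
Let $\chi_1^\perp=\chi_1-(e^\top\chi_1)e$. The matrix $[\widetilde X,\chi_1^\perp]$ has columns orthogonal to $e$, and its least singular value is at least $\kappa$. Hence (8) is at least
$$\sqrt{\kappa^2h^\top\Sigma h+r^2}-u\|z\|-(\Lambda-u)\|h_{S^c}\|_1 ,$$
which is at least the right side of (7). ∎

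**The good event.** With probability $1-o(1)$, (7) holds and
$$\sigma(\sqrt{n-s}-1-u)\le\|\xi^\perp\|\le\sigma(\sqrt n+u),\qquad\min_{j\in S}|\beta_j^o|\ge b_1 .$$
For the last claim, (7) and $\Sigma_{SS}\succeq\omega I$ give $X_S^\top X_S\succeq\kappa^2\omega I$. Given $X$, each $\beta_j^o-\beta_j$ is a centered Gaussian with variance $\sigma^2(X_S^\top X_S)^{-1}_{jj}$, so a union bound applies. We work on this event from now on.

Define
$$\Lambda_1=\lambda/\|\xi^\perp\|,\qquad\gamma_1=g-44\bar s^{-1/3},\qquad c=\kappa^2\gamma_1-\Lambda_1^2s,\qquad q=\frac\lambda{cb_1}.$$
Then $\Lambda\le\Lambda_1=(1+o(1))\sqrt{2\log d}$.

Let $x=\sqrt{2N_+\log d/n}$ and $y=\sqrt{2N_+\log s/n}$. By assumption, $x+y\le x_0:=(1+\varepsilon)^{-1/2}$. With $A$ as in Section 2,
$$\frac c{ng}\ge1-(1-A)x_0^2-o(1)\ge(1-o(1))A,$$
$$\frac\lambda{ngb}=(1+o(1))Ax,\qquad\frac{b_1}b\ge1-y-o(1).$$
The first line uses $1-(1-A)x_0^2\ge\max(A,1-x_0^2)$, and the last bound uses $g\le\sqrt\omega$. It follows that $c,b_1>0$ and
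$$q\le\frac x{1-y}+o(1)\le x_0+o(1).$$
So $q$ is bounded away from one.

**Step 1: the grid contains a good radius.** The vector $\beta^o$ is feasible in the first program, so $R_0\le\|\beta^o\|_1$. Let $h$ be a minimizer minus $\beta^o$. Then $\|h_{S^c}\|_1\le\|h_S\|_1\le\sqrt s\|h\|$ and $\|Xh\|\le2\lambda/\Lambda$. Theorem 3.1 and (7) with $r=0$ give
$$\frac{2\lambda}\Lambda\ge(\kappa\sqrt{\gamma_1}-\Lambda\sqrt s)\|h\|\ge\frac{c\|h\|}{2\sqrt n}.$$
Thus $\|h\|\le4b_1\sqrt n$, and $\|\beta^o\|_1-R_0\le\|h\|_1\le8b_1\sqrt{ns}$. Some grid point therefore satisfies
$$\|\beta^o\|_1\le R\le\|\beta^o\|_1+\zeta .$$
Fix this $R$.

**Step 2: the iteration contracts.** Let $w_j=(1-|\theta_j^k|/b_1)_+$ and $\rho_k=\|w-\mathbf 1_{S^c}\|$. Then $\rho_0=\sqrt s$. A coordinatewise comparison, using $|\beta_j^o|\ge b_1$ on $S$, gives
$$\rho_k\le\|\theta^k-\beta^o\|/b_1 .$$

Suppose that $\rho_k\le\sqrt s$. Put $h=\theta^{k+1}-\beta^o$ and $\ell=\|h_{S^c}\|_1$. The constraint gives $\ell\le\|h_S\|_1+\zeta$. If $\|h_S\|_1<b_1/12$, then $\|h\|\le b_1/4$. Otherwise $h\in\mathcal C$, and we argue as follows.

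First-order optimality in the direction of the feasible point $\beta^o$ gives
$$\langle Xh-\xi^\perp,Xh\rangle\le\lambda\Big(\sum_{j\in S}w_j|h_j|-\sum_{j\notin S}w_j|h_j|\Big)\le\lambda D,\qquad D:=\rho_k\|h\|-\ell .$$
Take $r=\|\xi^\perp\|/2$, so that $\lambda=2r\Lambda_1$. The last display reads $\|Xh-re\|^2\le r^2+2r\Lambda_1D$. In particular $r+\Lambda_1D>0$, and $\|Xh-re\|\le r+\Lambda_1D$. Theorem 3.1 and (7) now give
$$\sqrt{\kappa^2\gamma_1\|h\|^2+r^2}\le r+\Lambda_1\rho_k\|h\| .$$
Squaring and using $\rho_k^2\le s$ yields $c\|h\|\le\lambda\rho_k$.

In both cases, $\|h\|/b_1\le\max(q\rho_k,1/4)$. By induction, for $k\ge1$,
$$\|\theta^k-\beta^o\|\le b_1\max(q^k\sqrt s,\,1/4).$$
For large $\bar s$, the last iterate is within $b_1/4$ of $\beta^o$. Hence $S$ is among the recorded sets.

**Step 3: the comparison selects $S$.** Suppose $|T|=s$, $T\ne S$ and $\|\Pi_T^\perp Y\|\le\|\xi^\perp\|$. Let $h$ be the least squares estimate on $T$ minus $\beta^o$. It is nonzero and has at most $2s$ nonzero entries, so $h\in\mathcal C$. With $k=|S\setminus T|$ and $\ell=\|h_{S^c}\|_1\le\sqrt k\|h_{S^c}\|$,
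$$\|h\|^2\ge kb_1^2+\|h_{S^c}\|^2\ge2b_1\ell,\qquad\ell^2\le s\|h\|^2 .$$
Apply (7) with $r=\|\xi^\perp\|$ and square:
$$\kappa^2\gamma_1\|h\|^2\le2\|\xi^\perp\|\Lambda\ell+\Lambda^2\ell^2\le(\lambda/b_1+\Lambda_1^2s)\|h\|^2 .$$
This says that $q\ge1$, a contradiction. ∎

## Appendix D. Proof of Lemma 5.2

Under $\mathcal R$, we have $\widetilde Y\sim\mathcal N(0,VI_r)$, independently of $S$. Given $(S,\widetilde Y)$, the rows of $Z$ are independent. The last $m-r$ rows have law $\mathcal N(0,\Sigma_0)$. By Gaussian conditioning, row $i\le r$ has law
$$\mathcal N\Big(\frac{g_0b_0}V\widetilde Y_i\mathbf 1_S,\ \ I_d-(1-g_1)vv^\top\Big). \tag{9}$$

Choose $C\ge1$ with $s^{-C}\le g_1\le g_0$, and take samples from the problem in Conjecture 1. Replacing a sample $W$ by $\sqrt aW+\sqrt{1-a}W'$, with $W'$ standard Gaussian, multiplies the spike strength by $a$. From $m$ samples we can therefore form an $m\times d_0$ matrix whose first $r$ rows have spike strength $1-g_1$, and whose other rows have spike strength $1-g_0$. Transform this matrix as follows.

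1. Draw $\widetilde Y\sim\mathcal N(0,VI_r)$. Add $(g_0b_0/V)\widetilde Y$ to the first $r$ entries of *every* column.
2. Append $d-d_0$ standard Gaussian columns.
3. Permute all $d$ columns uniformly at random.

Consider the spiked case. Condition on $U$, and let $S$ be its image under the permutation. Then $S$ is uniform. Given $(S,\widetilde Y)$, the columns in $S$ have exactly their law under $\mathcal R$, by (9), and they are independent of the other columns.

The other $d-s$ columns are standard Gaussian, except that a uniformly random set of $d_0-s$ of them is shifted by a common vector. That vector has norm
$$\mu=g_0b_0\|\widetilde Y\|/V=(1+o_{\mathbb P}(1))\mu_0 .$$
Since $3.5-2\sqrt3>0.035$, with probability tending to one,
$$\mu+2\sqrt{\log d_0}\le\sqrt{2\log d}-0.03\sqrt{\log s},$$
and hence $e^{(\mu+2\sqrt{\log d_0})^2/2}/d\to0$. Apply Lemma F.2 to the components of these columns along the shift. It shows that the law of the output, jointly with $S$, is within $o(1)$ of $\mathcal R$ in total variation.

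Now suppose an algorithm finds $S$ under $\mathcal R$ with probability bounded below along a subsequence. Run the transformation and the algorithm on $\lceil\log s\rceil$ disjoint batches, and undo the permutations. Given $U$, the runs are independent. So in the spiked case, some run returns $U$ with probability tending to one.

Take one further sample $W$. Declare a spike if some returned $s$-set $T\subseteq[d_0]$ satisfies
$$|\langle\mathbf 1_T,W\rangle|/\sqrt s\le s^{-C/4}.$$
In the spiked case, $\langle\mathbf 1_U,W\rangle/\sqrt s$ has variance $s^{-C}$, so $U$ passes with probability tending to one. Under the null, some set passes with probability at most $\lceil\log s\rceil s^{-C/4}\to0$. The test uses $m\lceil\log s\rceil+1\le s^{1+c_0}$ samples, which contradicts Conjecture 1. ∎

## Appendix E. Proof of Theorem 5.1

Extra samples can be discarded, so take $n$ as large as permitted. Then $s\le n\le\operatorname{poly}(s)$ for large $s$.

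**Parameters.** Choose a small constant $\eta$ and the value $g_0$ as follows.

- In case (a), require $(g_\eta/g)(\sqrt{2\alpha}-4)<\sqrt{2\alpha}-3.5$, and put $g_0=g_\eta$.
- In case (b), require $g_\eta<0$, and put $g_0=1/n$.

Let $m$ be whichever of $\lceil s^{1+c_0/4}\rceil$ and $\lceil s^{1+c_0/2}\rceil$ is farther from $n$ in ratio. Then $\max(n,m)/\min(n,m)\to\infty$. Put
$$r=\min(n,m),\qquad b_0^2=(1-\eta)b^2,\qquad\tau^2=(1-\eta)\sigma^2r/n .$$
These choices give
$$\frac1{\mu_0^2}=\frac s{rg_0}+\frac{\sigma^2}{ng_0^2b^2}\ge\frac1n\Big(\frac s{g_0}+\frac{\sigma^2}{g_0^2b^2}\Big),\qquad\frac1{g_1}=\frac1{g_0}+\frac{snb^2}{r\sigma^2}\le\operatorname{poly}(s).$$
So $\mu_0\le(g_\eta/g)\sqrt{n/N}$ in case (a), and $\mu_0\le1$ in case (b). In both cases, Lemma 5.2 applies for large $s$.

**The model.** Given $(Z,\widetilde Y)$ from $\mathcal R$, put $\nu=\min\{\eta/3,\ \sigma^2/(ns^2b^2)\}$ and
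$$\Sigma=(1-\eta)\frac{Z^\top Z}m+\frac\eta3\mathbf 1\mathbf 1^\top+\nu I_d,\qquad\beta=b\mathbf 1_S .$$
Since $m/(\bar s\log d)\to\infty$, we may combine the Gaussian singular value bounds with a union bound over supports. With probability tending to one,
$$(1-\eta)\,\theta^\top\Sigma_0\theta\le\frac{\|Z\theta\|^2}m\le\Big(1+\frac\eta3\Big)\theta^\top\Sigma_0\theta\qquad\text{whenever }\|\theta\|_0\le2\bar s .$$
On this event, $\Sigma_{jj}\le(1-\eta)(1+\eta/3)+2\eta/3\le1$, and Lemma 3.2 gives (4). Thus $(\beta,\Sigma,\sigma^2)\in\mathcal M$.

On the same event, $\theta=b(\mathbf 1_{S\setminus T}-\mathbf 1_{T\setminus S})$ satisfies $\theta^\top\Sigma\theta\le2b^2|S\setminus T|$ for every $|T|=s$. Together with (4), this proves the bounds in Remark 5.1.

**The samples.** Draw a standard Gaussian $G\in\mathbb R^{n\times m}$. Write $G=[H,0]\,O$, where $H\in\mathbb R^{n\times r}$ and $O$ is an $m\times m$ orthogonal matrix. With probability tending to one, $\|H\|^2=\|G\|^2\le\max(n,m)/(1-\eta)$. This implies $\tau^2HH^\top/m\preceq\sigma^2I_n$. If the bound fails, abort.

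Draw standard Gaussian $\chi\in\mathbb R^n$ and $W\in\mathbb R^{n\times d}$, and draw $\xi'\sim\mathcal N(0,\sigma^2I_n-\tau^2HH^\top/m)$. Set
$$X=\sqrt{\frac{1-\eta}m}\,HZ_{[r]}+\sqrt{\frac\eta3}\,\chi\mathbf 1^\top+\sqrt\nu\,W,\qquad Y=\frac{H\widetilde Y}{\sqrt m}+\sqrt{\frac\eta3}\,sb\,\chi+\xi' .$$
The triple $(X,Y,\Sigma)$ is computed in polynomial time without knowledge of $S$.

Given $G$, the pairs $(OZ,S)$ and $(Z,S)$ have the same law. Hence $(HZ_{[r]},Z^\top Z,S)$ has the same law as $(GZ,Z^\top Z,S)$. Given $(S,Z^\top Z)$, the rows of $X$ are therefore independent $\mathcal N(0,\Sigma)$. Moreover,
$$Y=X\beta+\xi-\sqrt\nu\,W\beta,\qquad\xi=\tau H\widetilde\xi/\sqrt m+\xi' .$$
Given $(S,Z,G,\chi,W)$, and unless we abort, $\xi\sim\mathcal N(0,\sigma^2I_n)$. Removing the term $\sqrt\nu W\beta$ changes the law in total variation by at most
$$\mathbb E\|\sqrt\nu\,W\beta\|/\sigma\le b\sqrt{\nu ns}/\sigma\le s^{-1/2}.$$

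Thus, up to $o(1)$ in total variation, $(X,Y)$ consists of $n$ samples from a random member of $\mathcal M$ with support $S$ and covariance $\Sigma$. Running $\widehat S$ on $(X,Y,\Sigma)$ recovers $S$ under $\mathcal R$ with probability at least $\inf_{\mathcal M}\mathbb P(\widehat S=S_*)-o(1)$. By Lemma 5.2, this probability tends to zero. ∎

## Appendix F. Auxiliary lemmas

The singular values of a standard Gaussian $n\times k$ matrix with $n\ge k$ lie in $[\sqrt n-\sqrt k-u,\ \sqrt n+\sqrt k+u]$. Each side fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).

If $J$ is the overlap of two independent uniform $k$-subsets of $[M]$, then $\mathbb E\binom Jj\le(k^2/M)^j/j!$. Consequently,
$$\mathbb Ex^J\le\exp\big(k^2(x-1)/M\big)\qquad(x\ge1). \tag{10}$$

**Lemma F.1** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). *Let $I$ be a compact subset of a Euclidean space, and let $w$ range over the unit sphere of $\mathbb R^n$. Let $z:I\to\mathbb R^k$ and $\phi(i,w)$ be continuous. For independent standard Gaussian $G\in\mathbb R^{n\times k}$, $\chi_1\in\mathbb R^n$ and $\chi_2\in\mathbb R^k$,*
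$$\mathbb P\Big(\min_i\max_w\{w^\top Gz(i)+\phi(i,w)\}<0\Big)\le2\,\mathbb P\Big(\min_i\max_w\{\|z(i)\|w^\top\chi_1+\chi_2^\top z(i)+\phi(i,w)\}<0\Big).$$

The next lemma is the truncated second moment bound from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004), in the form we need.

**Lemma F.2.** *Let $M\ge d/2$, $k\le d_0$ and $\mu\ge0$. Let $Q$ be the law obtained from $\mathcal N(0,I_M)$ by adding $\mu$ on a uniformly random $k$-subset. If $d_0\to\infty$ and $e^{(\mu+2\sqrt{\log d_0})^2/2}/d\to0$, then $\mathrm{TV}(Q,\mathcal N(0,I_M))\to0$.*

*Proof.* Put $a=2\sqrt{\log d_0}$. Condition each shifted coordinate to be at most $\mu+a$. This changes $Q$ by at most $d_0e^{-a^2/2}=1/d_0$ in total variation.

The likelihood ratio of one conditioned coordinate, relative to $\mathcal N(0,1)$, has mean one. It is bounded by
$$x:=2e^{\mu^2/2+\mu a}=2e^{(\mu+a)^2/2}/d_0^2,$$
so its second moment is at most $x$. By (10), the $\chi^2$-divergence of the conditioned law from $\mathcal N(0,I_M)$ is at most
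$$\mathbb Ex^J-1\le\exp\big(4e^{(\mu+a)^2/2}/d\big)-1\to0 .\qquad∎$$

The last lemma supports Conjecture 1 and is not used in any proof above. It follows the calculations of Kelner et al. (2024) and Buhai et al. (2024) for random signs.

**Lemma F.3.** *Fix $c_0\in(0,1)$. For the problem in Conjecture 1, let $L^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the null law. If $D\le s^{1-c_0}/8$, then $\|L^{\le D}\|^2=1+O(1/s)$.*

*Proof.* Let $m=\lceil s^{1+c_0}\rceil$, and let $J$ be the overlap of two independent copies of $U$. The spiked Wishart formula of Bandeira, Kunisky and Wein (2020) gives
$$\|L^{\le D}\|^2=\sum_{l\le D/2}\binom{m/2+l-1}l\,\mathbb E\Big(\frac{(1-s^{-C})J}s\Big)^{2l}.$$
For $l\ge1$, (10) gives $\mathbb EJ^{2l}\le(2l)!\,\mathbb E(e^J-1)=(2l)!\,O(1/s)$. The binomial coefficient is at most $(m+D)^l/l!$, and $(2l)!/l!\le D^l$. Hence
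$$\|L^{\le D}\|^2\le1+O(1/s)\sum_{l\ge1}\big(D(m+D)/s^2\big)^l .$$
The ratio of this geometric series is at most $3/8$. ∎
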